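\documentclass[12pt]{amsart}

\usepackage[textheight=23.5cm, left=2cm, right=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand\norm[1]{\left\lVert#1\right\rVert}
\newcommand\abs[1]{\left\lvert#1\right\rvert}
\newcommand\pair[1]{\left\langle#1\right\rangle}
\renewcommand{\Pr}{\mathrm{P}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\var}{var}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\LX}{\mathcal{L}(\mathcal{X})}
\newcommand{\clt}{\mathrm{clt}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\leq}{\leqslant}
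\renewcommand{\geq}{\geqslant}

\begin{document}

\title[Criteria for the CLT for random exponents on a Banach space]{Criteria for the Central Limit Theorem \\ for random exponents on a Banach space \\ in the Weak, Strong and Norm Topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
    We study compositions $e^{A_1/n}\ldots e^{A_n/n}$ of exponents of i.i.d. Bochner integrable random bounded operators on an arbitrary real Banach space.
    We find necessary and sufficient conditions for their Central Limit Theorem.
    In the Strong Operator Topology and in the norm topology, it is equivalent to the Central Limit Theorem for the sums $A_1+\ldots+A_n$.
    In the Weak Operator Topology the answer is different.
    If $\E\norm{A_1}^p<\infty$ for some $p>1$, the theorem holds exactly when the matrix elements of $A_1$ are square integrable and those of $A_1^m$ have tails $o(r^{-2/(2m-1)})$ for every $m\geq2$.
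    In each case the same conditions give convergence of the compositions of the semigroups $e^{A_it/n}$ as processes, uniformly on bounded time intervals.
\end{abstract}

\maketitle

\section{Introduction}

Limit theorems for compositions of independent random operators have a long history \cite{Furstenberg, Skorokhod}.
Compositions $e^{A_1t/n}\ldots e^{A_nt/n}$ of many short random evolutions appear, in particular, as models of random quantum dynamics \cite{OSS19, GOSS22}.

The Strong Law of Large Numbers (SLLN) for these compositions is now well understood.
Dzhenzher and Sakbaev \cite{DS} proved it for uniformly bounded generators, in the Weak Operator Topology (WOT) on all Banach spaces and in the Strong Operator Topology (SOT) on uniformly smooth ones.
Komagorov \cite{Komagorov} proved it in the operator norm, for i.i.d. Bochner integrable generators on any Banach space.

The following results on the Central Limit Theorem (CLT) are the nearest to our subject.
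\begin{itemize}[nosep]
    \item In \cite{Berger, Watkins} products of $n$ factors at distance about $1/\sqrt n$ from the identity are considered.
    The limits are diffusions.

    \item In \cite{GJ} the product integral of a matrix function is shown to be compactly differentiable, which transfers functional limit theorems from sums to products.
    Product integrals in Banach algebras are treated in \cite{DN}.

    \item In \cite[Theorem~2.1]{Dzhenzher} Dzhenzher proved that
    \begin{equation}\label{eq:xi}
        \xi_n:=\sqrt{n}\left(e^{A_1/n} \ldots e^{A_n/n} - e^{\E A}\right)
    \end{equation}
    is asymptotically Gaussian in WOT if the $A_i$ are independent copies of a random operator $A$ on a Hilbert space and $\norm A$ is bounded.
    He asked for a version with the supremum over the time of the semigroups, or for a functional version like that of \cite{Berger}.
\end{itemize}

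In this paper we replace the hypotheses of \cite{Dzhenzher} by necessary and sufficient conditions, valid on every real Banach space, and we answer this question.
Assuming only $\E\norm A^p<\infty$ for some $p>1$, we prove that $\xi_n$ is asymptotically Gaussian in WOT if and only if
\[
    \E\pair{y,Ax}^2<\infty
    \quad\text{and}\quad
    \Pr\left(\abs{\pair{y,A^mx}}>r\right)=o\bigl(r^{-2/(2m-1)}\bigr),\quad m=2,3,\ldots,
\]
for all vectors $x$ and functionals $y$.
The tail conditions have no analogue for sums, and none of them can be omitted.
They hold automatically if $\E\norm A^{4/3}<\infty$, and the exponent $4/3$ is sharp.
Assuming only $\E\norm A<\infty$, we prove that the CLT for $\xi_n$ in SOT or in norm is equivalent to the CLT for the sums of the $A_i$ in the same topology.
Under these moment assumptions, in all three topologies the CLT for~\eqref{eq:xi} implies a functional CLT, uniform both in bounded time and in the number of factors.

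The results (Theorems~\ref{t:weak} and~\ref{t:strong}) are stated in~\S\ref{s:main}.
The lemmas common to both are collected in~\S\ref{s:lemmas}, and the theorems are proved in~\S\ref{s:weak} and~\S\ref{s:strong}.
The examples showing sharpness are in~\S\ref{s:examples}.

\section{Background and statements}\label{s:main}

Let $\X$ be a real Banach space, $\X^*$ its dual, and $\LX$ the algebra of bounded operators on $\X$.
A \textbf{\emph{random element}} of a Banach space is a Bochner measurable map, that is, an almost sure limit in norm of measurable maps with finitely many values.
It lies almost surely in a separable subspace, so the theory of weak convergence on separable spaces applies.
A \textbf{\emph{random operator}} is a random element of $\LX$.
Expectations are Bochner integrals.
A centered random element $Y$ satisfies the \textbf{\emph{classical CLT}} if $(Y_1+\ldots+Y_n)/\sqrt n$ converges in distribution, where the $Y_j$ are independent copies of $Y$.

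Throughout, $A,A_1,A_2,\ldots$ are i.i.d. random operators with $\E\norm A<\infty$, and
\[
    L:=\E A,\qquad B:=A-L,\qquad B_j:=A_j-L.
\]
For $k=0,\ldots,n$ and $t\geq0$ put
\[
    \xi_n(k/n,t):=\sqrt n\left(e^{A_1t/n}\ldots e^{A_kt/n}-e^{Ltk/n}\right),
\]
and define $\xi_n(s,t)$ for all $s\in[0,1]$ by linear interpolation.
Thus $\xi_n=\xi_n(1,1)$.

A \textbf{\emph{test}} for WOT, SOT, or the norm topology is, respectively, a map $\Phi\colon\LX\to\Y$ of the form
\[
    D\mapsto\left(\pair{y_i,Dx_i}\right)_{i\leq d}\in\mathbb R^d,\qquad
    D\mapsto(Dx_i)_{i\leq d}\in\X^d,\qquad
    D\mapsto D\in\LX,
\]
where $x_i\in\X$ and $y_i\in\X^*$.
We say that the \textbf{\emph{functional CLT}} holds in one of these topologies if, for every test $\Phi$ and every $T>0$, the fields $\Phi\xi_n(\cdot,\cdot)$ converge in distribution in $C([0,1]\times[0,T],\Y)$ to a centered Gaussian field $G$ such that for $f,f'\in\Y^*$
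\begin{equation}\label{eq:cov}
    \E f(G(s,t))f'(G(s',t'))
    =tt'\int_0^{\min(s,s')}\E\left[f\Phi\bigl(e^{Ltr}Be^{Lt(s-r)}\bigr)\,f'\Phi\bigl(e^{Lt'r}Be^{Lt'(s'-r)}\bigr)\right]dr.
\end{equation}
For $\Phi D=\pair{y,Dx}$ and $s=s'=t=t'=1$, this gives the variance found in \cite{Dzhenzher}.
Finally, denote $q_m:=2/(2m-1)$.

\begin{theorem}\label{t:weak}
    Let $\X$ be any real Banach space, and let $\E\norm A^p<\infty$ for some $p>1$.
    The following are equivalent.
    \begin{enumerate}[label=\textup{(\alph*)}]
        \item For all $x\in\X$ and $y\in\X^*$, the sequence $\pair{y,\xi_nx}$ converges in distribution to some normal law, possibly degenerate.
        \item The functional CLT holds in WOT.
        \item For all $x\in\X$ and $y\in\X^*$ we have $\E\pair{y,Ax}^2<\infty$, and for every integer $m\geq2$
        \begin{equation}\label{eq:tail}\tag{Tail$_m$}
            r^{q_m}\,\Pr\left(\abs{\pair{y,A^mx}}>r\right)\xrightarrow[r\to\infty]{}0.
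        \end{equation}
    \end{enumerate}
\end{theorem}

\begin{theorem}\label{t:strong}
    Let $\X$ be any real Banach space, and let $\E\norm A<\infty$.
    The following are equivalent.
    \begin{enumerate}[label=\textup{(\alph*)}]
        \item For every $x\in\X$, the sequence $\xi_nx$ is tight in $\X$.
        \item The functional CLT holds in SOT.
        \item For every $x\in\X$, the random element $Bx$ satisfies the classical CLT.
    \end{enumerate}
    Likewise, tightness of $\xi_n$ in $\LX$, the functional CLT in the norm topology, and the classical CLT for $B$ in $\LX$ are equivalent.
\end{theorem}

The functional CLT answers the question of \cite{Dzhenzher}, since by continuous mapping it gives
\[
    \sqrt n\sup_{t\in[0,T]}\norm{\Phi\left(e^{A_1t/n}\ldots e^{A_nt/n}-e^{Lt}\right)}
    \xrightarrow[n\to\infty]{d}\sup_{t\in[0,T]}\norm{G(1,t)}.
\]

\begin{corollary}\label{c:moments}
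    \textup{(1)} Let $\E\norm A^{4/3}<\infty$.
    The functional CLT holds in WOT if and only if $\E\pair{y,Ax}^2<\infty$ for all $x,y$.

    \textup{(2)} Let $\X$ be a Hilbert space and $\E\norm A<\infty$.
    The functional CLT holds in SOT if and only if $\E\norm{Ax}^2<\infty$ for all $x$.
    The ``if'' part holds in every space of type~$2$.
\end{corollary}

\begin{proof}
    If $\E\norm A^p<\infty$, then $\Pr(\norm A^m>r)=o(r^{-p/m})$.
    Hence
    \begin{equation}\label{eq:auto}
        \text{condition \eqref{eq:tail} holds whenever } m(1-1/p)\geq1/2.
    \end{equation}
    For $p=4/3$ this covers all $m\geq2$, which gives~(1).
    For~(2), a finite second moment of the norm is sufficient for the classical CLT in spaces of type~$2$, and is also necessary in Hilbert spaces; see \cite{HJP} and \cite[\S10.2]{LT}.
\end{proof}

\begin{proposition}\label{p:examples}
    On $\X=\ell_2$ there are random operators $A$ of each of the following kinds.
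    \begin{enumerate}[label=\textup{(\arabic*)}]
        \item For a prescribed $m\geq2$: $\E\norm A^p<\infty$ for all $0<p<2m/(2m-1)$, and \eqref{eq:tail} is the only condition in Theorem~\ref{t:weak}\textup{(c)} that fails.
        \item $\E\norm A<\infty$ and Theorem~\ref{t:weak}\textup{(c)} holds, but Theorem~\ref{t:weak}\textup{(a)} fails.
        \item $\norm A$ is bounded, but $\xi_n$ is not tight in $\LX$.
    \end{enumerate}
\end{proposition}

Part~(1) with $m=2$ shows that $4/3$ cannot be lowered in Corollary~\ref{c:moments}.
Part~(2) shows that Theorem~\ref{t:weak} is false for $p=1$; we do not obtain a criterion in WOT for that case.
Part~(3) shows that the hypotheses of \cite{Dzhenzher}, which by Corollary~\ref{c:moments} give the CLT in SOT, do not give it in norm.

\section{Auxiliary lemmas}\label{s:lemmas}

The letter $C$ denotes non-random constants independent of $n$, which may change from line to line.
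A vector is called \emph{unit} if its norm is at most $1$.
We enlarge the probability space when extra independent variables are needed.

We use the following known facts.
Here $Y$ is a centered integrable random element, $Y',Y_1,Y_2,\ldots$ are its independent copies, and $Z_n=Y_1+\ldots+Y_n$.
\begin{enumerate}[label=(F\arabic*)]
    \item\label{f:clt} $Y$ satisfies the classical CLT if and only if $Z_n/\sqrt n$ is tight, and if and only if $Y-Y'$ satisfies the classical CLT.
    Such $Y$ form a Banach space with the norm $\norm Y_\clt:=\sup_n\E\norm{Z_n}/\sqrt n$ \cite[\S10.1]{LT}.

    \item\label{f:donsker} If $Y$ satisfies the classical CLT, then the polygonal processes with vertices $(k/n,Z_k/\sqrt n)$ converge in distribution, for the uniform norm, to a Brownian motion with the covariance of $Y$ \cite{Kuelbs, Philipp}.

    \item\label{f:ineq} By symmetrization and L\'evy's inequality, $\E\max_{k\leq n}\norm{Z_k}\leq4\E\norm{Z_n}$.
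    If $Y$ is symmetric and $\Pr(\norm{Z_n}>\lambda)\leq1/24$, then $\E\norm{Z_n}\leq6\lambda+6\E\max_{j\leq n}\norm{Y_j}$ (Hoffmann-J{\o}rgensen's inequality \cite[Proposition~6.8]{LT}).
\end{enumerate}

The first two lemmas are standard forms of uniform boundedness and of summation by parts.

\begin{lemma}\label{l:baire}
    Let $b_\alpha$ be a family of random bounded bilinear maps on a product of two Banach spaces, and let $\eps_\alpha>0$.
    Suppose that for each $(x,y)$ there is $\lambda$ with $\Pr(\norm{b_\alpha(x,y)}>\lambda)\leq\eps_\alpha$ for all $\alpha$.
    Then there is $\lambda$ with $\Pr(\norm{b_\alpha(x,y)}>\lambda)\leq4\eps_\alpha$ for all $\alpha$ and all unit $x,y$.
\end{lemma}

\begin{proof}
    The set of pairs $(x,y)$ served by a given integer $\lambda$ is closed, by Fatou's lemma.
    By Baire's theorem one such set has an interior point $(x_0,y_0)$.
    For small $x,y$ use
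    \[
        b_\alpha(x,y)=b_\alpha(x_0+x,y_0+y)-b_\alpha(x_0+x,y_0)-b_\alpha(x_0,y_0+y)+b_\alpha(x_0,y_0),
    \]
    and then rescale.
\end{proof}

\begin{lemma}\label{l:abel}
    Let $Q_1,\ldots,Q_k$ be bounded operators between two normed spaces, and put $\var Q:=\sum_{j<k}\norm{Q_{j+1}-Q_j}$.
    Let $N,\ell$ be positive integers with $k\leq N\ell$.
    Then for any vectors $w_0,\ldots,w_k$
    \[
        \Bigl\lVert\sum_{j=1}^kQ_j(w_j-w_{j-1})\Bigr\rVert
        \leq\Bigl(N\max_j\norm{Q_j}+\var Q\Bigr)\max_{\abs{i-j}\leq\ell}\norm{w_i-w_j}.
    \]
\end{lemma}

\begin{proof}
    Cut the sum into at most $N$ blocks $a<j\leq b$ of length at most $\ell$.
    The sum over one block equals $Q_b(w_b-w_a)-\sum_{a<j<b}(Q_{j+1}-Q_j)(w_j-w_a)$.
\end{proof}

Unless stated otherwise, this lemma is used with one block.

Fix $T\geq1$.
Suppressing the dependence on $n$ and $t$, denote
\[
    a_j:=\norm{A_j},\qquad U_j:=e^{A_jt/n},\qquad S:=e^{Lt/n},\qquad P_k:=U_1\ldots U_k,\qquad P_0:=I.
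\]
Put $\rho:=\E\norm A+1$.
Almost surely, $\sum_{j\leq n}a_j\leq\rho n$ for large $n$, and $\max_{j\leq n}a_j=o(n^{1/p})$ whenever $\E\norm A^p<\infty$.
As in \cite{Dzhenzher}, we compare a telescoping sum with its linear part:
\begin{equation}\label{eq:tele}
    P_k-S^k=\sum_{j=1}^kP_{j-1}(U_j-S)S^{k-j},
    \qquad
    \Lambda_k:=\frac t{\sqrt n}\sum_{j=1}^kS^{j-1}B_jS^{k-j}.
\end{equation}

For a power series $D(t)=\sum_iD_it^i$ with operator coefficients, put $\norm D_*:=\sum_i(2T)^i\norm{D_i}$.
This norm is submultiplicative and dominates $\sup_{t\in[0,T]}\norm{D(t)}$.
Since $\norm{U_j-I}_*\leq e^{2Ta_j/n}-1$, we have
\begin{equation}\label{eq:var}
    \sum_{j=1}^k\norm{P_j-P_{j-1}}_*\leq\exp\Bigl(\frac{2T}n\sum_{j=1}^ka_j\Bigr)-1.
\end{equation}
The same holds for the powers of $S$, with $\norm L$ in place of $a_j$.
The next lemma is Komagorov's SLLN, in the slightly stronger norm that we need.

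\begin{lemma}[{cf.~\cite[Corollary~2.3]{Komagorov}}]\label{l:lln}
    Almost surely, $\max_{k\leq n}\norm{P_k-S^k}_*\to0$.
\end{lemma}

\begin{proof}
    Almost surely, for large $n$,
    \[
        \sum_{j\leq n}\norm{U_j-S-B_jt/n}_*\leq Cn^{-2}\sum_{j\leq n}(a_j^2+1)\to0.
    \]
    So in~\eqref{eq:tele} we may replace $U_j-S$ by $B_jt/n$.
    Apply Lemma~\ref{l:abel} to the maps $Q_j\colon D\mapsto P_{j-1}DS^{k-j}$ and to $w_j=(B_1+\ldots+B_j)t/n$.
    The norms and the variation of the $Q_j$ are bounded by~\eqref{eq:var}.
    Also, $\max_{j\leq n}\norm{w_j}_*\to0$ by the SLLN for i.i.d. integrable random elements \cite[Corollary~7.10]{LT}.
\end{proof}

For a test $\Phi$, let $\Z:=C^1([0,T]^2,\Y)$ and define i.i.d. centered random elements of $\Z$ by
\[
    Y_j(u,v):=\Phi\left(e^{Lu}B_je^{Lv}\right).
\]
Let $w_n\in C([0,1],\Z)$ be the polygonal process with $w_n(k/n)=(Y_1+\ldots+Y_k)/\sqrt n$.

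\begin{lemma}\label{l:linear}
    Suppose that for all $i,l\geq0$ the element $\Phi(L^iBL^l)$ satisfies the classical CLT, with $\norm{\Phi(L^iBL^l)}_\clt\leq C\norm L^{i+l}$.
    Then $w_n$ converges in distribution to a Brownian motion $w$.
    If, in addition,
    \begin{equation}\label{eq:lin}\tag{Lin}
        \max_{k\leq n}\sup_{t\in[0,T]}\norm{\Phi\left(\xi_n(k/n,t)-\Lambda_k\right)}\xrightarrow[n\to\infty]{\Pr}0,
    \end{equation}
    then $\Phi\xi_n(\cdot,\cdot)$ converges as required in the functional CLT.
\end{lemma}

\begin{proof}
    We have $Y_1(u,v)=\sum_{i,l}\frac{u^iv^l}{i!\,l!}\Phi(L^iB_1L^l)$, and the $C^1$-norm of $u^iv^l$ is at most $(1+i+l)T^{i+l}$.
    So each term satisfies the classical CLT in $\Z$, and the series converges absolutely in $\norm\cdot_\clt$.
    The first claim follows from \ref{f:clt} and~\ref{f:donsker}.

    Define a bounded linear map $\Gamma\colon C([0,1],\Z)\to C([0,1]\times[0,T],\Y)$ by
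    \[
        (\Gamma h)(s,t):=t\,h(s)(ts,0)-t^2\int_0^s\bigl((\partial_u-\partial_v)h(r)\bigr)(tr,t(s-r))\,dr.
    \]
    Then $\Gamma w_n$ converges in distribution to the centered Gaussian field $G:=\Gamma w$.
    If $h(0)=0$, summation by parts shows that $(\Gamma h)(s,t)$ is the limit of the sums
    \[
        t\sum_j\bigl(h(r_j)-h(r_{j-1})\bigr)(tr_j,t(s-r_j))
    \]
    over partitions of $[0,s]$ with mesh tending to zero.
    For $h=w$ this gives~\eqref{eq:cov}, by independence of increments.
    For $h=w_n$ it gives
    \[
        (\Gamma w_n)(k/n,t)=t\sqrt n\sum_{j=1}^k\int_{(j-1)/n}^{j/n}\Phi\bigl(e^{Ltr}B_je^{Lt(k/n-r)}\bigr)\,dr.
    \]
    This differs from $\Phi\Lambda_k$ by at most $Cn^{-3/2}\sum_{j\leq n}\norm{B_j}\to0$.
    By~\eqref{eq:lin}, $\Phi\xi_n-\Gamma w_n\to0$ in probability, uniformly over the points $(k/n,t)$.
    This extends to all $(s,t)$, because $\xi_n$ is interpolated linearly and the tight sequence $\Gamma w_n$ is equicontinuous in probability.
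\end{proof}

The last two lemmas are the tools for necessity.
They say that if $\xi_n$ is bounded in probability, then a statistically small change of the sample moves the product by only $O(1/\sqrt n)$.
In both lemmas $t=1$, the law of $A$ is denoted by $\mu$, and we are in one of two cases.
\begin{itemize}[nosep]
    \item \emph{Weak case:} $\pair{y,\xi_nx}$ is bounded in probability for all $x,y$. We write $[D]:=\abs{\pair{y,Dx}}$.
    \item \emph{Strong case:} $\norm{\xi_nx}$ is bounded in probability for all $x$. We write $[D]:=\norm{Dx}$.
\end{itemize}

\begin{lemma}\label{l:change}
    For any $b,\eps>0$ there is $\lambda$ with the following property.
    Let $(\tilde A_1,\ldots,\tilde A_n)$ have a density with respect to $\mu^{\otimes n}$ whose square has integral at most $b$.
    Put $\tilde P_k:=e^{\tilde A_1/n}\ldots e^{\tilde A_k/n}$.
    Then for all unit $x,y$
    \[
        \Pr\bigl(\sqrt n\,[\tilde P_n-P_n]>\lambda\bigr)\leq\eps.
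    \]
\end{lemma}

\begin{proof}
    Choose $\eta>0$ with $\eta+\sqrt{b\eta}\leq\eps$.
    By Lemma~\ref{l:baire} there is $\lambda$ with $\Pr([\xi_n]>\lambda/2)\leq\eta$ for all $n$ and all unit $x,y$.
    By the Cauchy--Schwarz inequality, the same event for the sample $(\tilde A_j)$ has probability at most $\sqrt{b\eta}$.
\end{proof}

\begin{lemma}\label{l:insert}
    There is $c$, depending only on $\norm L$, such that for any $\delta,\eps\in(0,1)$ there are $\lambda$ and $n_0$ with the following property.
    Let $n\geq n_0$, and let $F\subset\LX$ be a Borel set with $\mu(F)\geq1/n$.
    Let $\hat A$ have the law $\mu(\cdot\mid F)$, let $K$ be uniform on $\{1,\ldots,\lfloor\delta n\rfloor\}$, and let $\hat A$, $K$, $(A_j)$ be independent.
    Put
    \[
        V:=U_1\ldots U_{K-1},\qquad W:=U_{K+1}\ldots U_ne^{-L}.
    \]
    Then for any unit $x,y$, with probability at least $1-\eps$,
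    \[
        \norm{V-I}\leq c\delta,\qquad\norm{W-I}\leq c\delta,\qquad\bigl[V(e^{\hat A/n}-I)W\bigr]\leq\lambda/\sqrt n.
    \]
\end{lemma}

\begin{proof}
    Since $W=P_K^{-1}P_ne^{-L}$, Lemma~\ref{l:lln} shows that $V-e^{LK/n}$ and $W-e^{-LK/n}$ tend to zero in norm, in probability.
    This gives the first two bounds.

    Now replace $A_K$ by $\hat A$, keeping the other $A_j$.
    With $\ell=\lfloor\delta n\rfloor$, the new sample has the density $(\ell\mu(F))^{-1}\sum_{j\leq\ell}\mathbf 1_F(A_j)$.
    Its second moment is at most $1+1/(\ell\mu(F))\leq1+2/\delta$.
    Furthermore,
    \[
        (\tilde P_n-P_n)e^{-L}=V(e^{\hat A/n}-I)W-V(U_K-I)W,
    \]
    and $\sqrt n\norm{U_K-I}\to0$ in probability, since $A_K$ has the law $\mu$.
    The third bound follows from Lemma~\ref{l:change}, applied to a fixed multiple of $e^{-L}x$.
\end{proof}

\section{Proof of Theorem~\ref{t:weak}}\label{s:weak}

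We may assume that $p\leq2$.
Fix an integer $M\geq2$ with $M(1-1/p)\geq1/2$.
For $\norm D\leq n^{1/p}$ and $t\in[0,T]$,
\begin{equation}\label{eq:taylor}
    \Bigl\lVert e^{Dt/n}-\sum_{m=0}^M\frac{(Dt/n)^m}{m!}\Bigr\rVert
    \leq C\Bigl(\frac{\norm D}{n}\Bigr)^{M+1}
    \leq C\,\frac{\norm D}{n^{3/2}}\Bigl(\frac{\norm D}{n^{1/p}}\Bigr)^M.
\end{equation}
The right-hand side is $o(n^{-1/2})$ uniformly in such $D$.
Since $\max_{j\leq n}a_j=o(n^{1/p})$ and $S=I+Lt/n+O(n^{-2})$, we also obtain
\begin{equation}\label{eq:expand}
    U_j-S=\frac tnB_j+\sum_{m=2}^M\frac{t^mA_j^m}{m!\,n^m}+R_j,
    \qquad
    \sqrt n\sum_{j=1}^n\sup_{t\in[0,T]}\norm{R_j}\to0\quad\text{a.s.}
\end{equation}

\begin{lemma}\label{l:weaklin}
    Suppose that for all unit $x,y$, all $r>0$ and $2\leq m\leq M$
    \begin{equation}\label{eq:unif}
        \E\pair{y,Bx}^2\leq C,\qquad\Pr\left(\abs{\pair{y,A^mx}}>r\right)\leq Cr^{-q_m}.
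    \end{equation}
    Then for all $x,y$
    \[
        \max_{k\leq n}\sup_{t\in[0,T]}\sqrt n\,\Bigl\lvert\sum_{j=1}^k\pair{y,(P_{j-1}-S^{j-1})(U_j-S)S^{k-j}x}\Bigr\rvert\xrightarrow[n\to\infty]{\Pr}0.
    \]
\end{lemma}

\begin{proof}
    Let $x,y$ be unit.
    By Lemma~\ref{l:lln} there are numbers $\eps_n\to0$ such that $\max_j\norm{P_j-S^j}_*\leq\eps_n$ with probability tending to $1$.
    So we may replace $P_{j-1}-S^{j-1}$ by
    \[
        (P_{j-1}-S^{j-1})\,\mathbf 1\bigl\{\norm{P_{j-1}-S^{j-1}}_*\leq\eps_n\bigr\}=:\sum_{i\geq0}D_{j,i}t^i.
    \]
    Here $D_{j,i}$ depends only on $A_1,\ldots,A_{j-1}$, and $\norm{D_{j,i}}\leq\eps_n(2T)^{-i}$.
    Substitute~\eqref{eq:expand} and $S^{k-j}=\sum_l\frac{t^l}{l!}\bigl(\frac{k-j}n\bigr)^lL^l$.
    The terms with $R_j$ are negligible.
    Denote $c_{il}:=2^{-i}(T\norm L)^l/l!$, and note that $\sum_{i,l}c_{il}^q<\infty$ for every $q>0$.

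    Consider the terms with $B_j$.
    For fixed $i,l$, the sequence
    \[
        \eta_k^{il}:=\frac{T^{i+l}}{l!\sqrt n}\sum_{j=1}^k\pair{D_{j,i}^*y,B_jL^lx}
    \]
    is a real martingale.
    By~\eqref{eq:unif}, applied conditionally on the past, and by Doob's inequality, $\E\max_k\abs{\eta_k^{il}}\leq C\eps_nc_{il}$.
    The weights $((k-j)/n)^l$ lie in $[0,1]$ and are monotone in $j$.
    So by Lemma~\ref{l:abel} these terms contribute at most $C\sum_{i,l}\max_k\abs{\eta_k^{il}}$, uniformly in $k$ and $t$.
    This bound has expectation $O(\eps_n)$.

    Consider the terms with $A_j^m$, where $m\geq2$.
    They contribute at most $C\sum_{i,l}\sum_{j\leq n}\zeta_j^{il}$, where
    \[
        \zeta_j^{il}:=n^{1/2-m}\,\frac{T^{i+l}}{l!}\abs{\pair{D_{j,i}^*y,A_j^mL^lx}}.
    \]
    Since $(m-1/2)q_m=1$, conditioning and~\eqref{eq:unif} give $\Pr(\zeta_j^{il}>u)\leq Cn^{-1}(\eps_nc_{il}/u)^{q_m}$.
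    As $q_m<1$,
    \begin{equation}\label{eq:subadd}
        \E\min\Bigl(1,\sum_{i,l,j}\zeta_j^{il}\Bigr)\leq\sum_{i,l,j}\int_0^1\Pr(\zeta_j^{il}>u)\,du\leq C\eps_n^{q_m}.
    \end{equation}
    So these terms also tend to zero in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:weak}]
    The implication (b)$\Rightarrow$(a) is clear.

    \medskip
    \textbf{(c)$\Rightarrow$(b).}
    The closed graph theorem and the uniform boundedness principle give the first bound in~\eqref{eq:unif}.
    Lemma~\ref{l:baire} with $b_r(x,y)=\pair{y,A^mx}/r$ and $\eps_r=r^{-q_m}$ gives the second.
    The first bound implies the first hypothesis of Lemma~\ref{l:linear} for every test for WOT.
    It remains to check~\eqref{eq:lin}, and it suffices to do so for $\Phi D=\pair{y,Dx}$.

    By Lemma~\ref{l:weaklin} we may replace $P_{j-1}$ by $S^{j-1}$ in~\eqref{eq:tele}.
    By~\eqref{eq:expand} it then suffices to show, for $2\leq m\leq M$, that
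    \[
        n^{1/2-m}\sum_{i,l}\sum_{j=1}^n\frac{T^{i+l}}{i!\,l!}\abs{\pair{y,L^iA_j^mL^lx}}\xrightarrow[n\to\infty]{\Pr}0.
    \]
    As in~\eqref{eq:subadd}, the minimum of this sum and $1$ has expectation at most
    \[
        \sum_{i,l}\int_0^1n\,\Pr\Bigl(\frac{T^{i+l}}{i!\,l!}\abs{\pair{y,L^iA^mL^lx}}>un^{m-1/2}\Bigr)\,du.
    \]
    Each integrand tends to zero by~\eqref{eq:tail}.
    By~\eqref{eq:unif} it is at most $C\bigl((T\norm L)^{i+l}/(i!\,l!\,u)\bigr)^{q_m}$.
    Dominated convergence gives~\eqref{eq:lin}.

    \medskip
    \textbf{(a)$\Rightarrow$(c).}
    Now $t=1$, and we are in the weak case of Lemmas~\ref{l:change} and~\ref{l:insert}.
    We first prove the two bounds in~\eqref{eq:unif}, and then improve $O$ to $o$ in the second.

    \smallskip
    \emph{Step 1: second moments.}
    This is an argument of Cram\'er--Rao type, cf.~\cite{vdV}.
    Let $g$ be a bounded Borel function on $\LX$ with $\E g(A)=0$ and $\E g(A)^2\leq1$.
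    Put $\gamma:=1+\sup\abs g$ and $D_g:=\E[g(A)A]$.
    Fix $\delta\in(0,1)$ with $e^{2\delta\norm L}\leq3/2$.

    Let the $\hat A_j$ have the law $(1+g/\gamma)\mu$.
    For $n\geq\gamma^2$, let the $\chi_j$ be Bernoulli variables with mean $\gamma/\sqrt n$ for $j\leq\delta n$, and let $\chi_j=0$ for $j>\delta n$.
    All these variables and the $A_j$ are taken independent.
    Put $\tilde A_j:=\hat A_j$ if $\chi_j=1$, and $\tilde A_j:=A_j$ otherwise.
    The new sample has the density $\prod_{j\leq\delta n}(1+g(A_j)/\sqrt n)$, whose second moment is at most $e$.
    By Lemma~\ref{l:change}, there is $\lambda$ \emph{independent of $g$} such that $\Pr(\sqrt n\,[\tilde P_n-P_n]>\lambda)\leq1/2$ for unit $x,y$.

    On the other hand,
    \[
        \tilde P_k-P_k=\sum_{j\leq k}\chi_j\tilde P_{j-1}\bigl(e^{\hat A_j/n}-e^{A_j/n}\bigr)P_j^{-1}P_k,
    \]
    and $n^{-1/2}\sum_j\chi_j(\lVert\hat A_j\rVert+a_j)$ has bounded expectation.
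    Hence $\max_k\lVert\tilde P_k-P_k\rVert$ and $n^{-3/2}\sum_j\chi_j(\lVert\hat A_j\rVert^2+a_j^2)$ tend to zero in probability.
    Together with Lemma~\ref{l:lln}, this gives
    \[
        \sqrt n\,\bigl\langle y,(\tilde P_n-P_n)x\bigr\rangle
        =\frac1{\sqrt n}\sum_{j\leq\delta n}\chi_j\bigl\langle y,e^{Lj/n}(\hat A_j-A_j)e^{L(1-j/n)}x\bigr\rangle+o_{\Pr}(1).
    \]
    For independent centered real variables, $\E\abs{\sum\eta_j}^p\leq2\sum\E\abs{\eta_j}^p$ \cite{vBE}.
    So the main term on the right has $p$-th absolute central moment $O(n^{(1-p)/2})$.
    Since $\gamma\E(\hat A_j-A_j)=D_g$, it converges in probability to $\int_0^\delta\pair{y,e^{Ls}D_ge^{L(1-s)}x}ds$.
    This number therefore has modulus at most $\lambda$ for all unit $x,y$.
    For $s\leq\delta$ we have $\norm{e^{Ls}D_ge^{-Ls}-D_g}\leq\norm{D_g}/2$.
    Thus
    \[
        \norm{D_g}\leq2\lambda e^{\norm L}/\delta=:\sigma.
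    \]
    Let $\zeta=\pair{y,Bx}$ with unit $x,y$.
    Since $\zeta$ is centered, subtracting the mean of $g$ gives $\abs{\E g(A)\zeta}\leq\sigma(\E g(A)^2)^{1/2}$ for every bounded $g$.
    Taking $g(A)=\zeta\mathbf 1\{\abs\zeta\leq r\}$ and letting $r\to\infty$, we get $\E\zeta^2\leq\sigma^2$.

    \smallskip
    \emph{Step 2: the tail bound in~\eqref{eq:unif}.}
    Let $\kappa(n)$ be the least $\kappa\geq0$ such that
    \[
        \Pr\left(\abs{\pair{y,A^mx}}>n^m\kappa\right)\leq1/n\quad\text{for all unit $x,y$ and $1\leq m\leq M$}.
    \]
    The sequence $\kappa(n)$ is bounded, because $\Pr(\norm A>\rho n)\leq1/n$.
    Put $J:=8M^2$.
    We claim that for every $\delta\in(0,1)$ and all large $n$
    \begin{equation}\label{eq:rec}
        \kappa(n)\leq C_\delta n^{-1/2}+C\delta\,\kappa(Jn),
    \end{equation}
    where $C$ does not depend on $\delta$.

    We may assume that $\kappa(n)>0$. Let $0\leq r<\kappa(n)$.
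    There are $m_0\leq M$ and unit $x,y$ such that the set $F:=\{D:\abs{\pair{y,D^{m_0}x}}>n^{m_0}r\}$ has $\mu(F)>1/n$.
    Let $\hat A$ have the law $\mu(\cdot\mid F)$.
    For each $\nu=1,\ldots,M$, apply Lemma~\ref{l:insert} to this same $\hat A$, with $\nu n$ in place of $n$ and $\eps=1/(4M)$.
    We obtain $V_\nu,W_\nu$ independent of $\hat A$, and all the $M$ conclusions hold with probability at least $3/4$.

    The law of $\hat A$ is at most $n\mu$.
    So for any $y'\in\X^*$ and $x'\in\X$, fixed or independent of $\hat A$, and any $m\leq M$, the inequality
    \begin{equation}\label{eq:quantile}
        \bigl\lvert\bigl\langle y',\hat A^mx'\bigr\rangle\bigr\rvert\leq\norm{y'}\norm{x'}(Jn)^m\kappa(Jn)
    \end{equation}
    fails with probability at most $1/J$.
    We use it for the pairs $((V_\nu-I)^*y,W_\nu x)$ and $(y,(W_\nu-I)x)$, with all $\nu,m\leq M$.
    The total probability of failure is at most $2M^2/J=1/4$.
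    Finally, $\Pr(\lVert\hat A\rVert>n^{1/p})\leq n\Pr(\norm A>n^{1/p})\to0$.
    Thus, for $n$ beyond a threshold independent of $F$, there is an outcome at which all the above bounds hold, $\lVert\hat A\rVert\leq n^{1/p}$, and $\hat A\in F$.

    At this outcome put $H_\nu:=\sum_{m=1}^M(\nu n)^{-m}\hat A^m/m!$ and write
    \[
        H_\nu=V_\nu H_\nu W_\nu-(V_\nu-I)H_\nu W_\nu-H_\nu(W_\nu-I).
    \]
    Estimate the first term by Lemma~\ref{l:insert} and~\eqref{eq:taylor}, and the other two by~\eqref{eq:quantile}.
    We obtain
    \[
        \Bigl\lvert\sum_{m=1}^M\frac{\nu^{-m}}{m!}\,n^{-m}\bigl\langle y,\hat A^mx\bigr\rangle\Bigr\rvert\leq C_\delta n^{-1/2}+C\delta\,\kappa(Jn),\qquad\nu=1,\ldots,M.
    \]
    The matrix $(\nu^{-m}/m!)_{\nu,m\leq M}$ is invertible, being a rescaled Vandermonde matrix.
    So each $n^{-m}\lvert\langle y,\hat A^mx\rangle\rvert$ obeys a bound of the same form.
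    For $m=m_0$ this quantity exceeds $r$.
    Letting $r\uparrow\kappa(n)$ proves~\eqref{eq:rec}.

    Choose $\delta$ with $C\delta\leq1/2$ and iterate~\eqref{eq:rec}.
    As $\kappa$ is bounded, $\kappa(n)\leq2C_\delta n^{-1/2}$ for large $n$.
    That is, $\Pr(\abs{\pair{y,A^mx}}>Cn^{m-1/2})\leq1/n$ for unit $x,y$ and large $n$.
    This gives the second bound in~\eqref{eq:unif}.

    \smallskip
    \emph{Step 3: from $O$ to $o$.}
    Now Lemma~\ref{l:weaklin} applies.
    Hence the sums of the independent variables
    \[
        \zeta_{n,j}:=\sqrt n\pair{y,S^{j-1}(U_j-S)S^{n-j}x},\qquad j=1,\ldots,n,
    \]
    have the same normal limit as $\pair{y,\xi_nx}$.
    Since $\abs{\zeta_{n,j}}\leq C\sqrt n\norm{U_j-S}$, we have $\max_j\Pr(\abs{\zeta_{n,j}}>\eps)\to0$ for every $\eps>0$.
    For such arrays, convergence to a normal law implies $\sum_j\Pr(\abs{\zeta_{n,j}}>\eps)\to0$ for every $\eps>0$ \cite[Theorem~5.15]{Kallenberg}.

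    Let $\theta$ be uniform on $(0,1)$ and independent of $A$, and put
    \[
        f_m=f_m(x,y):=\pair{y,e^{L\theta}A^me^{L(1-\theta)}x}.
    \]
    The last sum of probabilities equals $n\Pr(\abs{\zeta_n}>\eps)$, where $\zeta_n$ is defined as $\zeta_{n,j}$ with $A$ in place of $A_j$ and with $j=\lceil n\theta\rceil$.
    The event $\norm A>n^{1/p}$ has probability $o(1/n)$.
    Outside it, $\zeta_n$ differs from $\sqrt n\sum_{m=1}^Mf_m/(m!\,n^m)$ by a uniform $o(1)$.
    Indeed, we have~\eqref{eq:taylor}, and $S$, $S^{j-1}$, $S^{n-j}$ are within $O(1/n)$ of $I$, $e^{L\theta}$, $e^{L(1-\theta)}$.
    Therefore
    \[
        n\,\Pr\Bigl(\sqrt n\,\Bigl\lvert\sum_{m=1}^M\frac{f_m}{m!\,n^m}\Bigr\rvert>\eps\Bigr)\to0\quad\text{for every }\eps>0.
    \]
    Use this along $n,2n,\ldots,Mn$, and invert the same matrix as in Step~2.
    We get $n\Pr(\abs{f_m}>\eps n^{m-1/2})\to0$, and so $r^{q_m}\Pr(\abs{f_m(x,y)}>r)\to0$ for all $x,y$.

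    It remains to remove the exponents from $f_m$.
    Expanding $e^{-L\theta}$ and $e^{-L(1-\theta)}$ in series gives $\abs{\pair{y,A^mx}}\leq\sum_{i,l}\abs{f_m(L^lx,(L^*)^iy)}/(i!\,l!)$.
    Hence
    \[
        r^{q_m}\Pr\left(\abs{\pair{y,A^mx}}>r\right)\leq\sum_{i,l}r^{q_m}\Pr\left(\abs{f_m(L^lx,(L^*)^iy)}>2^{-i-l-2}\,i!\,l!\,r\right).
    \]
    Each term tends to zero, and by~\eqref{eq:unif} it is at most $C\bigl((2\norm L)^{i+l}/(i!\,l!)\bigr)^{q_m}$.
    This proves~\eqref{eq:tail} for $2\leq m\leq M$.
    For $m>M$ it holds by~\eqref{eq:auto}.
\end{proof}

\section{Proof of Theorem~\ref{t:strong}}\label{s:strong}

\begin{proof}
    The statement on the norm topology follows from the one on SOT.
    Indeed, let $A$ act on the Banach space $\LX$ by left multiplication.
    Each of (a), (b), (c) for the vector $x=I$ implies the same for all vectors, by right multiplication.

    So we consider SOT, where (b)$\Rightarrow$(a) is clear.
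    Factoring $A_j$ out of the Taylor remainder on the right, we have for $a_j\leq\rho n$, $t\in[0,T]$ and $z\in\X$
    \begin{equation}\label{eq:second}
        \norm{(U_j-S-B_jt/n)z}\leq Cn^{-2}\left(a_j\norm{A_jz}+\norm z\right).
    \end{equation}

    \medskip
    \textbf{(c)$\Rightarrow$(b).}
    Here we adapt the integration by parts used for matrices in \cite{GJ}.
    By~\ref{f:clt} and the closed graph theorem, $\norm{Bx}_\clt\leq C\norm x$.
    So the first hypothesis of Lemma~\ref{l:linear} holds for every test for SOT.
    It suffices to check~\eqref{eq:lin} for $\Phi D=Dx$.
    By~\eqref{eq:tele},
    \begin{multline*}
        (\xi_n(k/n,t)-\Lambda_k)x
        =\frac t{\sqrt n}\sum_{j=1}^k(P_{j-1}-S^{j-1})B_jS^{k-j}x\\
        +\sqrt n\sum_{j=1}^kP_{j-1}(U_j-S-B_jt/n)S^{k-j}x.
    \end{multline*}
    We work on the event $\sum_{j\leq n}a_j\leq\rho n$, whose probability tends to $1$.

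    To the first sum apply Lemma~\ref{l:abel} with $N$ blocks of length at most $\lceil n/N\rceil$, the vectors $w_n(j/n)\in\Z$, and the operators
    \[
        Q_j\colon\Z\to\X,\qquad Q_jh:=(P_{j-1}-S^{j-1})\,h\bigl(0,t(k-j)/n\bigr).
    \]
    Uniformly in $k$ and $t$, we have $\max_j\norm{Q_j}\to0$ by Lemma~\ref{l:lln}.
    Also $\var Q\leq C$, by~\eqref{eq:var} and since $\Z$ carries the $C^1$-norm.
    So for $n\geq N$ the first sum has norm at most
    \[
        (N\cdot o(1)+C)\sup_{\abs{r-r'}\leq2/N}\norm{w_n(r)-w_n(r')}.
    \]
    Let $n\to\infty$ and then $N\to\infty$.
    Since $w_n$ is tight in $C([0,1],\Z)$, the first sum tends to zero uniformly, in probability.

    Tightness also gives $\max_{j\leq n}\norm{Y_j}/\sqrt n\to0$ in probability.
    We have $\norm{A_jS^{k-j}x}\leq\norm{Y_j}+C$.
    By~\eqref{eq:second}, the second sum has norm at most $C(1+\max_j\norm{Y_j})/\sqrt n$.
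    This proves~\eqref{eq:lin}.

    \medskip
    \textbf{(a)$\Rightarrow$(c).}
    Now $t=T=1$, and we are in the strong case of Lemma~\ref{l:insert}.

    \smallskip
    \emph{Step 1: a tail bound.}
    We show that
    \begin{equation}\label{eq:weakL2}
        \Pr(\norm{Ax}>r)\leq C\norm x^2/r^2\quad\text{for all }x\in\X,\ r>0.
    \end{equation}
    Let $\kappa(n)$ be the least $\kappa\geq0$ with $\Pr(\norm{Ax}>n\kappa)\leq1/n$ for all unit $x$.
    Then $\kappa(n)\leq\rho$.
    For $0\leq r<\kappa(n)$, choose a unit $x$ such that $F:=\{D:\norm{Dx}>nr\}$ has $\mu(F)>1/n$.
    Apply Lemma~\ref{l:insert} with $\eps=1/4$ and $c\delta\leq1/8$.
    As in~\eqref{eq:quantile}, with probability at least $3/4$,
    \[
        \lVert\hat A(W-I)x\rVert\leq4n\,\kappa(4n)\norm{W-I}.
    \]
    Also, $\Pr(\lVert\hat A\rVert>n/2)\leq n\Pr(\norm A>n/2)\to0$.
    So for large $n$ there is an outcome at which all these bounds hold, $\lVert\hat A\rVert\leq n/2$, and $\hat A\in F$.
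    For $\norm D\leq1/2$ we have $\norm{(e^D-I)z}\geq\norm{Dz}/2$, and here $\norm{V^{-1}}\leq2$.
    Hence $\lVert\hat AWx\rVert\leq4\lambda\sqrt n$, and
    \[
        nr<\lVert\hat Ax\rVert\leq4\lambda\sqrt n+n\kappa(4n)/2.
    \]
    Thus $\kappa(n)\leq4\lambda n^{-1/2}+\kappa(4n)/2$ for large $n$.
    Iteration gives $\kappa(n)=O(n^{-1/2})$, and~\eqref{eq:weakL2} follows.

    By the union bound, \eqref{eq:weakL2} implies, for non-random $z_1,\ldots,z_\ell$,
    \begin{equation}\label{eq:max}
        \E\max_{j\leq\ell}\norm{A_jz_j}\leq C\sqrt\ell\,\max_j\norm{z_j}.
    \end{equation}

    \smallskip
    \emph{Step 2: a short product is close to a sum.}
    Denote
    \[
        \sigma(\ell):=\sup_{\norm x\leq1}\E\norm{(B_1+\ldots+B_\ell)x}<\infty.
    \]
    Fix a positive integer $N$, put $n=N\ell$, and let $x$ be unit.
    Below, $C$ does not depend on $N$, $\ell$ or $x$.
    On the event $\Omega_\ell:=\{\sum_{j\leq\ell}a_j\leq\rho\ell\}$, estimate~\eqref{eq:var} gives $\sum_{j\leq\ell}\norm{P_j-P_{j-1}}\leq C/N$.
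    By~\eqref{eq:tele},
    \begin{multline*}
        n(P_\ell-S^\ell)x-\sum_{j\leq\ell}B_jx
        =\sum_{j\leq\ell}(P_{j-1}-I)B_jx
        +\sum_{l\geq1}\frac1{l!}\sum_{j\leq\ell}\Bigl(\frac{\ell-j}n\Bigr)^lP_{j-1}B_jL^lx\\
        +n\sum_{j\leq\ell}P_{j-1}(U_j-S-B_j/n)S^{\ell-j}x.
    \end{multline*}
    By Lemma~\ref{l:abel} and~\eqref{eq:second}, on $\Omega_\ell$ the right-hand side has norm at most
    \[
        \frac CN\Bigl(\sum_{l\geq0}\frac1{l!}\max_{k\leq\ell}\Bigl\lVert\sum_{j\leq k}B_jL^lx\Bigr\rVert+1+\max_{j\leq\ell}\norm{A_jS^{\ell-j}x}\Bigr).
    \]
    By~\ref{f:ineq} and~\eqref{eq:max}, this bound has expectation at most $C(\sigma(\ell)+\sqrt\ell)/N$.
    Let primes denote an independent copy of the sample, and put $Z_\ell:=\sum_{j\leq\ell}(A_j-A_j')x$.
    By Markov's inequality, for every $\lambda>0$,
    \begin{equation}\label{eq:close}
        \Pr\left(\norm{Z_\ell-n(P_\ell-P_\ell')x}>\lambda\right)\leq2\Pr(\Omega_\ell^c)+\frac{C(\sigma(\ell)+\sqrt\ell)}{N\lambda}.
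    \end{equation}
    Here $\Pr(\Omega_\ell^c)\to0$ as $\ell\to\infty$.

    \smallskip
    \emph{Step 3: tightness of the sums.}
    Let $\Pi$ be a copy of $P_{n-\ell}$ independent of $P_\ell$ and $P'_\ell$.
    Both $\Pi P_\ell$ and $\Pi P_\ell'$ are distributed as $P_n$.
    So $\sqrt n\,\Pi(P_\ell-P_\ell')x$ is a difference of two elements distributed as $\xi_nx$.
    By Lemma~\ref{l:lln}, $\Pi^{-1}\to e^{-L(1-1/N)}$ in norm, in probability, as $\ell\to\infty$.
    Therefore, for fixed $N$, the sequence $n(P_\ell-P_\ell')x/\sqrt\ell$ is tight.
    By Lemma~\ref{l:baire} it is also bounded in probability uniformly over unit $x$.

    Together with~\eqref{eq:close}, this gives for large $\ell$ and all unit $x$
    \[
        \Pr\bigl(\norm{Z_\ell}>C_N\sqrt\ell+C\sigma(\ell)/N\bigr)\leq1/24.
    \]
    By Jensen's inequality, \ref{f:ineq} and~\eqref{eq:max}, with larger constants,
    \[
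        \sigma(\ell)\leq\sup_{\norm x\leq1}\E\norm{Z_\ell}\leq C_N\sqrt\ell+C\sigma(\ell)/N.
    \]
    Taking $N\geq2C$, we conclude that $\sigma(\ell)=O(\sqrt\ell)$.

    Now fix $x$ and $\eps>0$, and use~\eqref{eq:close} again, with $\lambda=\eps\sqrt\ell$ and $N$ large.
    We find a compact set $\mathcal K\subset\X$ such that
    \[
        \limsup_{\ell\to\infty}\Pr\bigl(\operatorname{dist}(Z_\ell/\sqrt\ell,\mathcal K)>\eps\bigr)\leq\eps.
    \]
    Since $\eps$ is arbitrary and $\X$ is complete, the sequence $Z_\ell/\sqrt\ell$ is tight.
    By~\ref{f:clt}, $Bx$ satisfies the classical CLT.
\end{proof}

\section{Proof of Proposition~\ref{p:examples}}\label{s:examples}

\begin{proof}
    Parts (1) and (2) use one construction.
    Take integers $m_j\geq2$, numbers $r_j\geq1$, numbers $p_j>0$ with $\sum_{j\geq1}p_j\leq1$, and integers $d_j\geq r_j^{2m_j}$.
    Label an orthonormal basis of $\ell_2$ as $v_-$, $v_+$ and $v_{j,i,k}$, where $j\geq1$, $1\leq i\leq d_j$ and $1\leq k<m_j$.
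    Let $H_{j,i}$ be the shift
    \[
        v_-\mapsto v_{j,i,1}\mapsto\ldots\mapsto v_{j,i,m_j-1}\mapsto v_+\mapsto0,
    \]
    vanishing on the other basis vectors.
    Let $A=r_jH_{j,i}$ with probability $p_j/d_j$, and let $A=0$ with the remaining probability.
    Then $\E\norm A^p=\sum_jp_jr_j^p$.

    Let $\pi_{j,i}$ be the orthogonal projection onto the span of $v_{j,i,1},\ldots,v_{j,i,m_j-1}$.
    For unit $x,y$ and $1\leq m<m_j$ we have $\abs{\pair{y,H_{j,i}^mx}}\leq\norm{\pi_{j,i}x}+\norm{\pi_{j,i}y}$.
    These projections are mutually orthogonal, and $p_jr_j^{2m}/d_j\leq1$.
    So the indices $j$ with $m_j>m$ contribute at most $4$ to $\E\pair{y,A^mx}^2$.
    For $m_j=m$ we have $\pair{y,H_{j,i}^mx}=\pair{y,v_+}\pair{v_-,x}$, and for $m_j<m$ we have $H_{j,i}^m=0$.

    (1) Take $m_j=m$, $r_j=2^j$ and $p_j=r_j^{-mq_m}$.
    Then $\E\norm A^p<\infty$ for $p<mq_m=2m/(2m-1)$.
    All the powers of $A$ except the $m$-th have square integrable matrix elements.
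    But $\Pr(\pair{v_+,A^mv_-}\geq r_j^m)\geq(r_j^m)^{-q_m}$, so~\eqref{eq:tail} fails.

    (2) Take $m_j=j+1$, $n_j=(j\,2^{jm_j}m_j!)^2$, $p_j=1/n_j$ and $r_j=2^{-j}n_j$.
    Then $\E\norm A=1$.
    Each $m$ equals $m_j$ for at most one $j$.
    So all $\pair{y,A^mx}$ are square integrable, and condition~(c) holds.
    Suppose that~(a) holds.
    Apply Lemma~\ref{l:insert}, which needs only $\E\norm A<\infty$, with $\delta=\eps=1/2$, $n=n_j$ and $F=\{r_jH_{j,i}:i\leq d_j\}$.
    All the matrices $U_k-I$ and $e^{\hat A/n}-I$ have non-negative entries.
    Hence almost surely
    \[
        \sqrt n\,\bigl\langle v_+,V(e^{\hat A/n}-I)We^Lv_-\bigr\rangle
        \geq\sqrt n\,\bigl\langle v_+,(e^{\hat A/n}-I)v_-\bigr\rangle
        =\sqrt{n_j}\,\frac{2^{-jm_j}}{m_j!}=j.
    \]
    For large $j$ this contradicts the lemma, taken with $y=v_+$ and $x=e^Lv_-/\norm{e^Lv_-}$.

    (3) Let $A$ be diagonal with entries $\eps_j/\sqrt{\ln(j+1)}$, where the $\eps_j$ are independent symmetric signs.
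    This is a bounded centered random element of the separable closed subspace $c_0\subset\LX$ of compact diagonal operators.
    A limit in the classical CLT would lie in $c_0$ and have entries $g_j/\sqrt{\ln(j+1)}$, with independent standard normal $g_j$.
    This is impossible, since the upper limit of these entries is $\sqrt2$ almost surely.
    By Theorem~\ref{t:strong}, $\xi_n$ is not tight in $\LX$.
\end{proof}

\end{document}
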